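# Triangulations of Subquadratic Density for Fixed-Point Computation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A triangulation for computing fixed points is customarily judged by the mean number of facets crossed by a randomly translated segment. For the standard triangulations of $R^n$ with grid size 1, this number is of order $n^2$ for a typical segment that moves one unit in each coordinate. We show that the exponent 2 is not optimal. There are an absolute constant $\delta>0$ and triangulations with vertex set $Z^n$, subdividing the unit cubes, for which the number is $O(n^{2-\delta})$. Their average directional density is $O(n^{3/2-\delta})$, against $\Omega(n^{3/2})$ for every periodic unimodular lattice triangulation of mesh at most $\sqrt n$.

The saving can be combined with Todd's modularity. For functions of bandwidth $m$, a suitable triangulation reduces the mean number of nonmodular pivots along such a segment from $O(nm)$ to $O(nm^{1-\delta})$. The results are asymptotic, and the $\delta$ we obtain is very small.

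AMS Subject Classification: 65H10, 52B11

Key Words: fixed-point algorithms, triangulations, directional density, modularity

## 1. Introduction.

We are concerned with simplicial algorithms for finding a zero of a continuous function $f:R^n\to R^n$, and with how much their work depends on the triangulation.

Merrill's restart method [7] serves as a model. One chooses an affine function $f^0$ and a *special* triangulation of $R^n\times[0,1]$, meaning one whose vertices have last coordinate 0 or 1. The homotopy $tf(x)+(1-t)f^0(x)$ is replaced by its piecewise-linear interpolant $\ell$, and a path of zeros of $\ell$ is followed. Each facet crossed normally costs a function evaluation and a pivot. Todd [11] observed that these can often be avoided when $\ell$ is affine on the union of the two simplices sharing the facet. Adapting his term, we call such a facet *modular*.

As in [10, 11], we measure work along straight segments. For a periodic triangulation $T$ of $R^n$, the *directional density* $N(T,d)$ is the mean number of facets crossed by the segment from $x$ to $x+d$, with $x$ uniform in a period cell. Its mean over Euclidean unit vectors $d$ is the *average directional density* $N(T)$. For the two standard triangulations,

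$$N(K_1,d)=\sum_i|d_i|+\sum_{i<j}|d_i-d_j|,\qquad N(J_1,d)=\sum_i|d_i|+\sum_{i<j}\max\{|d_i|,|d_j|\}.$$

Because of the sums over pairs, both are of order $n^2$ for typical $d\in\{-1,1\}^n$, and both averages are of order $n^{3/2}$. Theorem 4.2 of [11] shows that modularity removes the pair terms when $f$ is separable, and removes those with $|i-j|\ge m$ when $f$ has bandwidth $m$.

For unstructured functions, one can only look for a better triangulation. Van der Laan and Talman [6] and Eaves [4] optimized over classes of linear images of $K_1$. Dang [2] and Todd and Tunçel [12] found new triangulations of the cube. As far as we know, all earlier improvements affect only the constant. Our first result lowers the exponent.

**Theorem 1.1.** There are absolute constants $\delta>0$ and $C$ with the following property. For every $n$ there is a periodic triangulation $T$ of $R^n$, with vertex set $Z^n$ and subdividing the unit cubes, such that

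$$N(T,d)\le Cn^{2-\delta}|d|_\infty\ \text{ for all } d,\qquad N(T)\le Cn^{3/2-\delta}.$$

The second result gives a corresponding saving on the pivots that modularity leaves behind.

**Theorem 1.2.** For $1\le m\le n$ there is a special triangulation of $R^n\times[0,1]$, with vertex set $Z^n\times\{0,1\}$ and subdividing the unit cubes, with the following property. Let $f^0$ be affine, and let each component of $f$ depend on at most $m$ consecutive variables. Let $d\in R^n$, and let $x$ be uniform in $[0,2]^n$. Then the mean number of nonmodular facets crossed by $(x+td,t)$, $0<t<1$, is at most

$$Cn\,(1+m^{1-\delta}|d|_\infty).$$

For $m=n$ this bounds the mean number of all facets crossed.

The proofs give $\delta=7.5\times10^{-12}$ and an enormous $C$, so we do not propose these triangulations for practical use. Nor do the theorems bound the length of the algorithmic path. The best exponent for $N(T)$ remains undetermined: we show only that it lies in $[1,\,3/2-\delta]$.

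The closest earlier construction is that of Orden and Santos [8], who reduced the number of simplices in the $n$-cube to $O(0.816^n\,n!)$. From their work we take triangulations of a cube times a simplex, viewed as mixed subdivisions, and the use of random colorings and staircases to make local pieces fit together. What we add is a quadratic measure of barycentric velocity that contracts at each of logarithmically many scales, and a way to make the weights of the simplex factor vary slowly.

Section 2 collects facts about triangulations and proves lower bounds. Section 3 gives a rule that can replace one motion by two motions of half the speed, and section 4 iterates it. Section 5 constructs the slowly varying weights. Sections 6 and 7 prove the two theorems.

## 2. Triangulations.

We write $|\cdot|$ for the Euclidean norm and $[L]$ for $\{1,\dots,L\}$. All implied constants are absolute. For standard facts on triangulations, see [3].

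Let $V$ be the vertex set of a polytope $P$, and let $\Sigma$ be a family of subsets of $V$ closed under taking subsets. Then $\Sigma$ triangulates $P$ if and only if each $x\in P$ is the mean of exactly one probability measure on $V$ with support in $\Sigma$. This measure is the vector $\lambda(x)$ of barycentric coordinates. We use this criterion to verify our constructions.

The following lemma is a form of the relation between directional density and surface area due to Eaves and Yorke [5].

**Lemma 2.1.** If $T$ is periodic and $x$ is uniform in a period cell, then

$$N(T,d)=\frac n2\,E\sum_v|\nabla\lambda_v(x)\cdot d|,\qquad N(T)=\frac{n\gamma_n}2\,E\sum_v|\nabla\lambda_v(x)|,$$

where $(3n)^{-1/2}\le\gamma_n\le n^{-1/2}$. For a periodic special triangulation, the mean number of facets crossed by $(x+td,t)$, $0<t<1$, is at most $\frac{n+1}2E\sum_v|\nabla\lambda_v(x,t)\cdot(d,1)|$, with $t$ uniform in $[0,1]$.

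**Proof.** The translates of a facet $F$ with unit normal $\nu$ are crossed on average $\operatorname{area}(F)|\nu\cdot d|$ times, divided by the volume of the period cell. If $F$ is opposite $v$ in the simplex $\sigma$, then $\operatorname{area}(F)\nu=\pm n\operatorname{vol}(\sigma)\nabla\lambda_v$. Summing over $\sigma$ and $v$ counts each facet twice and gives the first formula. The special case is the same, except that boundary facets are not crossed.

Averaging over unit vectors gives the second formula with $\gamma_n=E|d_1|$. The bounds on $\gamma_n$ follow from $Ed_1^2=1/n$, $Ed_1^4\le3/n^2$ and Hölder's inequality. ∎

**Proposition 2.2.** Let $T$ be periodic, with all simplices of diameter at most $\sqrt n$.

(a) $N(T)\ge n/4$.

(b) If the vertices lie in a lattice of determinant $\Delta$ and all simplices have volume at most $\rho^n\Delta/n!$, then $N(T)\ge n^{3/2}/(15\rho)$.

**Proof.** Each of the $n+1$ gradients in a simplex has norm at least $n^{-1/2}$, which gives (a). In (b), the balls of radius $\sqrt n$ about the lattice points cover $R^n$, so $\Delta\le(2\pi e)^{n/2}$. Any $n$ of the gradients in $\sigma$ have determinant $\pm1/(n!\operatorname{vol}\sigma)$. By Hadamard's inequality and the inequality of the means, their norms sum to at least $n/(\rho\sqrt{2\pi e})$. Now apply lemma 2.1. ∎

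Thus no linear image of $K_1$, $J_1$ or any other periodic unimodular triangulation, scaled to mesh at most $\sqrt n$, can satisfy the bounds of theorem 1.1.

**2.1. Step functions.** We often describe a probability measure as the law of a step function on $[0,1)$. On a totally ordered set, each measure is the law of a unique nondecreasing right-continuous step function, its *quantile function*. If a step function has law $\lambda$ and its jumps $t_r$ move with velocities $\dot t_r$, then

$$\tfrac12\sum_v|\dot\lambda_v|\le\sum_r|\dot t_r|. \tag{1}$$

We call $|\dot t_r|$ the *speed* of the jump.

A *coupling rule* for finite sets $V_0,\dots,V_M$ is a triangulation, without new vertices, of the product of their probability simplices. It assigns to any measures $\mu_j$ on $V_j$ a unique measure on $\prod V_j$ with these marginals and with support in the triangulation. An example is the staircase rule, which takes the joint law of the quantile functions.

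**2.2. Layers.** Let $P$ have dimension $h$. A triangulation of $P$ *with $L$ layers* is a triangulation, with vertex set $V\times[L]$, of the product of $P$ and the probability simplex on $[L]$. Given $x\in P$ and a probability vector $w$, it provides a measure $\lambda(x,w)$ whose first component has mean $x$ and whose layer $a$ has mass $w_a$.

A maximal simplex $\sigma$ has a nonempty part $\sigma_a\subseteq V$ in each layer. Put $k_a=|\sigma_a|-1$, so that $\sum k_a=h$. The *cell* of $\sigma$ is $\sigma(w)=\sum_aw_a\operatorname{conv}\sigma_a$.

**Lemma 2.3.** The volume of $\sigma(w)$ is $c_\sigma\prod w_a^{k_a}$, where $c_\sigma$ does not depend on $w$. If $w>0$ and $x$ is uniform in $P$, then:

(a) the support of $\lambda(x,w)$ is almost surely a maximal simplex $\sigma$;

(b) $(k_a)$ is multinomial with parameters $h$ and $w$;

(c) given $\sigma$, the normalized layers of $\lambda(x,w)$ are independent and uniform in the probability simplices on the sets $\sigma_a$.

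**Proof.** For $w>0$, the map $(\mu_a)\mapsto\sum w_a\operatorname{mean}(\mu_a)$ is an affine bijection from the product of these simplices onto $\sigma(w)$. Its Jacobian is proportional to $\prod w_a^{k_a}$, and the volume formula extends to $w\ge0$ by continuity. The cells cover $P$, and the interior points of $\sigma(w)$ are those with support exactly $\sigma$. This gives (a) and (c). It also gives the polynomial identity

$$\sum_\sigma c_\sigma\prod_a w_a^{k_a}=\operatorname{vol}(P)\Big(\sum_a w_a\Big)^h.$$

Comparing coefficients proves (b). ∎

## 3. A Rule That Shares Motion.

Fix $A=80$ and $M=256A=20480$.

Give each vertex of $[0,1]^{M+1}$ height 0 or 1 according to the parity of its coordinate sum. Let $\Pi$ be a triangulation, without new vertices, refining the resulting regular subdivision. On each three-dimensional face, that subdivision already consists of five tetrahedra: one spanned by the four even vertices, and a corner at each odd vertex. Hence the same is true of $\Pi$. We number the coordinates $0,\dots,M$.

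Let $V_0=[M]$, and let $V_1,\dots,V_M$ be copies of $\{0,1\}^b$, ordered lexicographically. Give the first half of $V_0$ color 0 and the second half color 1. We make the following independent random choices.

- For $j\ge1$, choose $\xi^j$ uniformly in $\{0,1\}^b$ and give $v\in V_j$ the color $\xi^j\cdot v \bmod 2$. Two distinct elements then have different colors with probability $\frac12$.
- Order $\{0,1\}^{M+1}$ lexicographically, reading coordinate 0 first. A fair coin decides whether the others are read as $1,\dots,M$ or as $M,\dots,1$.

Given measures $\mu_j$ on $V_j$, let $y_j$ be the $\mu_j$-mass of color 1. Let $Q=(Q_0,\dots,Q_M)$ be the quantile function of the barycentric coordinates of $y$ in $\Pi$. For each $j$ and each color $c$, fill the set $\{u:Q_j(u)=c\}$ from left to right with the elements of $V_j$ of color $c$, in increasing order, giving $v$ total length $\mu_j(v)$. This defines a step function $F:[0,1)\to\prod V_j$ whose law has marginals $\mu_j$.

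**Lemma 3.1.** For every outcome of the random choices, the laws of the functions $F$ are the measures of a coupling rule. Each value of $F$ is taken on a single interval.

**Proof.** Call $S\subseteq\prod V_j$ *admissible* if its color vectors form a simplex of $\Pi$ and $S$ can be listed so that

- the color vectors are nondecreasing, and
- for each $j$ and $c$, the $j$th components of color $c$ are nondecreasing.

Subsets of admissible sets are admissible, and so is the set of values of $F$.

Conversely, take a measure with marginals $\mu_j$ and admissible support, and lay its atoms along $[0,1)$ in the listed order. Their color vectors form a nondecreasing function whose law has mean $y$ and support in $\Pi$. That function is therefore $Q$. The second condition now forces the layout to be $F$. ∎

We next estimate how the rule transmits motion. Fix nonempty sets $U_1\subseteq V_1,\dots,U_M\subseteq V_M$ and an index $j\ge1$. Put

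$$k=|U_j|-1,\qquad q=\sum_{j'\ne j}(|U_{j'}|-1),$$

and assume $k\ge1$. Let $\mu_0$ give mass $1/M$ to each element. Let $\mu_1,\dots,\mu_M$ be independent and uniform in the probability simplices on $U_1,\dots,U_M$.

Let $\mu_j$ alone move, with a fixed velocity $z$ that is supported on $U_j$ and has sum zero. Put $s=\frac12|z|_1$. Regard $V_0$ as a set of layers. Suppose layer $i$ of the coupling has $k_i'+1$ atoms, and let $s_i'$ be half the $\ell_1$-norm of their velocities. Set

$$Z=\sum_{i=1}^M A^{k_i'-1}(s_i')^2 .$$

**Lemma 3.2.** Averaged over the measures and the random choices, $EZ\le\beta(k,q)s^2$, where

$$\beta(1,0)=1,\qquad\beta(1,1)=\tfrac{63}{64},\qquad\beta(k,q)=9\cdot4^{k-1}\,30^q\,q!\ \text{ otherwise.}$$

**Proof.** For fixed random choices, the rule restricts to a triangulation with $M$ layers of a product of simplices of dimension $h=k+q$. By lemma 2.3, the support of the coupling is almost surely maximal, hence locally constant. Moreover $(k_i')$ is multinomial with equal probabilities.

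Since coordinate 0 is read first, layer $i$ occupies $[(i-1)/M,i/M)$. The endpoints of this interval do not move, and $F$ has $k_i'$ jumps inside it, which we call *free*. As in (1), $s_i'$ is at most the sum of their speeds.

*Case 1: $k=1$, $q=0$.* One layer has two atoms, and their velocity is $z$. Thus $Z=s^2$.

*Case 2: $k=q=1$.* Let $j'$ be the other index with $|U_{j'}|=2$. There are two free jumps. Write $Ds^2$ for the sum of their squared speeds.

*Case 2(a): $U_j$ has one color.* Then $Q$ does not move. The jump of component $j$ has speed $s$ and the other free jump is at rest, so $D=1$.

*Case 2(b): $U_j$ has two colors and $U_{j'}$ has one.* The values of $Q$ form a triangle in a square with coordinates 0 and $j$. Besides its jump at $\frac12$, $Q$ has one jump, of speed $s$. The jump of component $j'$ is at rest. Again $D=1$.

*Case 2(c): both sets have two colors.* This happens with probability $\frac14$. Now $(y_j,y_{j'})$ is uniform in the unit square, $y_0=\frac12$, and the values of $Q$ form one of the five tetrahedra in a face with coordinates $0,j,j'$.

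The central tetrahedron occurs when $|y_j-\frac12|+|y_{j'}-\frac12|<\frac12$, which has probability $\frac12$. In this event $(Q_j,Q_{j'})$ takes the values $00,11$ on one half of $[0,1)$ and $01,10$ on the other. The masses of $11$ and $10$ are

$$\tfrac12\left(y_j+y_{j'}-\tfrac12\right)\quad\text{and}\quad\tfrac12\left(y_j-y_{j'}+\tfrac12\right).$$

Both free jumps have speed $s/2$, so $D=\frac12$. This is the source of the saving.

Each corner $g$ of the square corresponds to a corner tetrahedron, of probability $\frac18$. Here $Q$ is constant on one half of $[0,1)$. On the other half, $(Q_j,Q_{j'})$ takes as values $g$ and its two neighbors. The motion transfers mass at rate $s$ between $g$ and its neighbor in coordinate $j$. Thus $D=2$ if the third value lies between these two in the order, and $D=1$ otherwise. If $j'$ is read before $j$, the third value never lies between them. If $j$ is read before $j'$, it does so exactly for $g=00$ and $g=11$.

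The two outcomes of the coin therefore give mean values $\frac34$ and 1 for $D$, with average $\frac78$. Combining the three subcases,

$$ED=\tfrac34+\tfrac14\cdot\tfrac78=\tfrac{31}{32}.$$

If the free jumps lie in different layers, then $Z=Ds^2$. They lie in the same layer with probability $1/M$, and then $Z\le4As^2$, because each speed is at most $s$. Hence $EZ\le(\frac{31}{32}+\frac{4A}M)s^2=\frac{63}{64}s^2$.

*Case 3: general $k$ and $q$.* Let $c\le q+1$ be the number of sets among $U_1,\dots,U_M$ that have two colors. Taking color masses maps the product of all $M+1$ simplices affinely onto a $(c+1)$-dimensional face of the cube. Since the support of $F$ is maximal, the values of $Q$ span this face. They form a simplex $g^0<\dots<g^{c+1}$, and the jumps $\tau_r$ of $Q$ satisfy

$$y=g^{c+1}-\sum_{r=1}^{c+1}\tau_r(g^r-g^{r-1}).$$

On the face, this is a nonsingular system with coefficients $0,\pm1$. Only $y_j$ moves, with speed at most $s$. Cramer's rule and Hadamard's inequality give $|\dot\tau_r|\le c^{c/2}s$, where $0^0=1$.

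Any other jump $t$ of $F$ occurs where the length of $\{u<t:Q_{j'}(u)=c'\}$, for some index $j'$ and color $c'$, reaches the $\mu_{j'}$-mass of a fixed set. Its speed is at most $s+\sum_r|\dot\tau_r|$. Thus all speeds are at most $\Gamma_qs$, where $\Gamma_q=(q+3)(q+1)^{(q+1)/2}$, and $s_i'\le k_i'\Gamma_qs$. Using $r\le2^{r-1}$ for positive integers $r$, we obtain

$$EZ\le\Gamma_q^2s^2\,E\sum_ik_i'(2A)^{k_i'-1}=\Gamma_q^2s^2\,h\Big(1+\frac{2A-1}M\Big)^{h-1}\le\Gamma_q^2s^2\,4^{k+q-1}.$$

Finally, $4^q\Gamma_q^2/q!$ equals 9 at $q=0$. On passing from $q$ to $q+1$ it is multiplied by

$$4\Big(\frac{q+4}{q+3}\Big)^2\Big(1+\frac1{q+1}\Big)^{q+2}\le4\cdot\frac{16}9\cdot4<30.\qquad∎$$

## 4. Iterating the Rule.

The large losses permitted in case 3 will not matter if most layers have only one atom. The gain is then of first order in the proportion of other layers, while the losses are of second order.

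Consider a layered triangulation of $[0,1]^b$. For a maximal simplex $\sigma$, define

$$s_a^i=\frac12\sum_{v\in\sigma_a}\Big|\frac{\partial\lambda_{v,a}}{\partial x_i}\Big|,\qquad W(\sigma)=\sum_{i=1}^b\sum_aA^{k_a-1}(s_a^i)^2,$$

with derivatives taken at fixed $w$. Let $E_0$ denote the mean when $x$ is uniform and all layers have equal weight. Put $\alpha=3\times10^{-10}$.

**Theorem 4.1.** For $b=1,M,M^2,\dots$ there is a triangulation $\Sigma_b$ of $[0,1]^b$ with $L=10^6(M-1)b$ layers such that $E_0W\le b^{1-2\alpha}$.

**Proof.** For $b=1$ take the staircase rule, for which $W=1$.

Suppose $\Sigma_b$ is given. Write a point of $[0,1]^{Mb}$ as $(x^1,\dots,x^M)$, and index the new layers by $(a,i)\in[L]\times[M]$. Given weights $w_{ai}$, put $w_a=\sum_iw_{ai}$ and form the measures $\lambda(x^j,w)$ of $\Sigma_b$. For each $a$ with $w_a>0$, apply the rule of section 3 to $(w_{ai}/w_a)_i$ and the normalized $a$th layers of these $M$ measures. Multiply the result by $w_a$.

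This defines a layered triangulation. Its simplices are the sets whose projection to each of the $M$ copies lies in $\Sigma_b$ and whose part over each $a$ is admissible. Indeed, for a measure with such a support, the first condition determines the $M$ projections and the second then determines the measure.

Let $W'$ be the quantity $W$ for the new triangulation. Take equal weights and independent uniform $x^j$, and condition on their simplices in $\Sigma_b$. Fix a copy $j$, a coordinate $i$ of that copy, and an old layer $a$. The corresponding old term is $A^{k-1}s^2$, where $k=k_a$ and $s=s_a^i$.

If $k=0$, this term and the $M$ terms replacing it are all zero. Otherwise lemma 2.3(c) puts us in the situation of lemma 3.2, since normalizing the layer and multiplying back by $w_a$ cancel in the velocities. The $M$ new terms therefore have mean sum at most $\beta(k,q)s^2$.

Now average over the simplices of the other copies. By lemma 2.3(b), $q$ is binomial with parameters $(M-1)b$ and $1/L$, independently of copy $j$. Its mean is $p=10^{-6}$. Its probabilities satisfy $P_q\le p^q/q!$ and $P_1\ge p(1-p)$. For $k=1$,

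$$E\beta(1,q)\le1-\frac{P_1}{64}+9\sum_{q\ge2}(30p)^q\le1-\frac{p(1-p)}{64}+9000p^2\le\theta,$$

where $\theta=1-6\times10^{-9}$. For $k\ge2$,

$$E\beta(k,q)\le\frac{9\cdot4^{k-1}}{1-30p}\le\frac12A^{k-1}\le\theta A^{k-1}.$$

Summing over $j$, $i$ and $a$ shows that the mean of $E_0W'$ over the random choices is at most $M\theta E_0W$. Fix an outcome that does at least this well. Since $\ln M<10$, we have $\theta\le M^{-2\alpha}$, and the induction is complete. ∎

We shall use the theorem in terms of jumps. Order the vertices of $\Sigma_b$ first by layer and then lexicographically. In a maximal simplex $\sigma$, exactly $b$ of the cumulative sums of barycentric coordinates end before the last vertex of a layer. Call these $t_1,\dots,t_b$, and put $G(\sigma)=\sum_r|\nabla_xt_r|$.

The velocities within a layer sum to zero at fixed $w$. Hence $|\partial t_r/\partial x_i|\le s_a^i$ when $t_r$ ends in layer $a$. Since $k_a\le A^{k_a-1}$, we get $\sum_r|\nabla_xt_r|^2\le W$, and so

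$$E_0G\le(b\,E_0W)^{1/2}\le b^{1-\alpha}. \tag{2}$$

Suppose now that $w$ moves too, and choose $v_a\in\sigma_a$. The velocity of $\lambda$ along $(\dot x,\dot w)$ is obtained by placing $\dot w_a$ on each vertex $(v_a,a)$ and adding the velocity along $(\dot x-\sum_a\dot w_av_a,\,0)$. Therefore

$$\sum_r|\dot t_r|\le\sum_r|\nabla_xt_r\cdot\dot x|+|\dot w|_1\big(b+\sqrt b\,G(\sigma)\big). \tag{3}$$

## 5. Slowly Varying Weights.

In a triangulation of the cube itself, the weights $w$ must be functions of some of the coordinates. By (3), they should change slowly at most points. The next lemma provides such functions. We write $\bar x$ for the average of the coordinates of $x$.

**Lemma 5.1.** Let $0<\rho<1$, and let $B/8$ and $\rho B/8$ be positive integers. There are a triangulation of $[0,1]^B$ without new vertices and a division of its vertices into *early* and *late* ones such that:

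(a) all partial derivatives of the barycentric coordinates are $O(B^3)$;

(b) the total mass $\tau(x)$ of the early vertices equals $\rho-8(\bar x-\frac12)$, whenever this number lies in $[0,1]$ and $\sum_ix_i(1-x_i)\ge B/8$.

**Proof.** Let $H$ be the triangulation of the cube cut out by the hyperplanes $x_i+\dots+x_j\in Z$. It is $K_1$ in the coordinates given by the partial sums; see Stanley [9]. Each of its barycentric coordinates has the form $\pm(x_i+\dots+x_j)$ plus an integer of absolute value at most $B+1$.

The polytope

$$Y=\{(x',x'',\tau):\ 0\le x_i'\le\tau,\ \ 0\le x_i''\le1-\tau\ \text{ for all } i\}$$

is the join of two cubes, with vertices $(v,0,1)$ and $(0,v,0)$. Triangulate it by joins of simplices of $H$. Put $k_1=B/2+\rho B/8$, $k_0=k_1-B/8$ and

$$\phi=\Big|\sum_i x_i'-k_0\tau\Big|+\Big|\sum_i x_i''-k_1(1-\tau)\Big|.$$

This function is convex. It is affine on each simplex, because $k_0$ and $k_1$ are integers. For $x\in[0,1]^B$, let $\psi(x)$ be the unique point of the fiber $\{x'+x''=x\}$ in $Y$ that minimizes $(\phi,\tau,x_1',\dots,x_B')$ lexicographically.

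We claim that the image of $\psi$ is a subcomplex. Let $\psi(x)$ lie in the relative interior of a simplex, and let $u$ be any point of that simplex. Write $\psi(x)=\varepsilon u+(1-\varepsilon)u'$, with $0<\varepsilon<1$ and $u'$ in the same simplex. If a point $u^*$ in the fiber of $u$ were better than $u$, then $\varepsilon u^*+(1-\varepsilon)u'$ would be better than $\psi(x)$, by the two properties of $\phi$. Hence $u$ is in the image.

The linear map $x'+x''$ carries this subcomplex bijectively onto the cube, and carries vertices to vertices. This gives the triangulation. Call $v$ early if $\psi(v)=(v,0,1)$. Then $\tau(x)$ is the last coordinate of $\psi(x)$.

To prove (a), cut the fiber by the two hyperplanes on which the terms of $\phi$ vanish. The point $\psi(x)$ is a vertex of one of the pieces. So $(x',\tau)$ solves a nonsingular system of $B+1$ equations chosen from

$$x_i'=0,\quad x_i'=\tau,\quad x_i'=x_i,\quad x_i'=x_i-1+\tau,$$
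$$\sum_i x_i'=k_0\tau,\qquad\sum_i x_i'=\sum_i x_i-k_1(1-\tau).$$

In each equation, the coefficients of $x'$ form a unit vector or the all-ones vector. All minors of those columns are therefore $0$ or $\pm1$. The coefficients of $\tau$ are integers of absolute value at most $B$. Thus the determinant is a nonzero integer and the cofactors are $O(B^2)$.

Each $x_i$ occurs in at most three equations, so the solution has partial derivatives $O(B^2)$. There are finitely many systems, and so on each maximal simplex the affine map $\psi$ agrees with the solution of one of them. A barycentric coordinate is, up to sign, a sum of entries of $x'$ plus $O(B)$ times $\tau$, or the same expression in $x''$ and $1-\tau$. This proves (a).

For (b), let $\tau=\rho-8(\bar x-\frac12)$, so that $\sum x_i=k_1-\tau B/8$. Let $y$ be the multiple of the vector $(x_i(1-x_i))_i$ whose sum is $B/8$. Then $0\le y_i\le\min\{x_i,1-x_i\}$. The point given by

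$$x'=\tau\,\big(x-(1-\tau)y\big),\qquad x''=(1-\tau)(x+\tau y)$$

lies in the fiber and has $\phi=0$. Hence $\phi(\psi(x))=0$. This forces $\sum x_i=k_0\tau(x)+k_1(1-\tau(x))$, so that $\tau(x)=\tau$. ∎

## 6. General Functions.

Fix $1\le m\le n$ and put $\delta=\alpha/40$. Let $b$ be the largest power of $M$ with $b^{40}\le m$. Let $L$ be as in theorem 4.1, and put $B=128L^2b^4$. Then $LB=O(b^7)$, so $LB\le m$ once $m$ exceeds an absolute constant.

When $LB\le m$, divide the coordinates $1,\dots,n$, in order, into

- $L-1$ *control blocks* of size $B$,
- as many *main blocks* of size $b$ as possible, and
- fewer than $b$ *single* coordinates.

When $LB>m$, make every coordinate single. In either case the homotopy variable $x_{n+1}=t$ is one more single coordinate. We count single coordinates as blocks.

Given $x\in[0,1]^{n+1}$, we assign a step function to each block.

Control block $a$ uses the triangulation of lemma 5.1 with $\rho=a/L$, its vertices being ordered with the early ones first. It receives the quantile function of its barycentric coordinates, which turns from early to late at a point $\tau_a$. Let $w$ be the law on $[L]$ of

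$$\kappa(u)=1+\#\{a:\tau_a\le u\}.$$

A main block with coordinates $x^j$ receives the quantile function of the measure $\lambda(x^j,w)$ of $\Sigma_b$. The layer component of this function is nondecreasing with law $w$, so it equals $\kappa$. A single coordinate $x_i$ receives the indicator of $u\ge1-x_i$.

Together, with the layer components omitted, these form a step function $F_x:[0,1)\to\{0,1\}^{n+1}$ with mean $x$.

**Lemma 6.1.** Let $J$ be a union of blocks that includes all control blocks. The law of the $J$-components of $F_x$ depends only on $x_J$. It is the vector of barycentric coordinates of $x_J$ in a triangulation $T_J$ of $[0,1]^J$.

**Proof.** The first assertion is clear from the construction. Assign to a vertex of $[0,1]^J$ the layer equal to one plus the number of its late control components. Paired with this layer, its main components become vertices of $\Sigma_b$. Let $T_J$ consist of the sets that project to a simplex in each block and are chains in the product of the block orders. The values of $F_x$ give such a set.

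Conversely, take a measure with mean $x_J$ and support in $T_J$, and lay out its atoms in increasing order. Every block component is then a quantile function. The laws of the control components are determined by $x_J$. They determine $\kappa$ and $w$, which together with $x_J$ determine the laws of all other components. Hence the layout agrees with $F_x$. ∎

Inside a maximal simplex of $T_J$, every jump is of one of three kinds. It is a jump of a control block, a jump of a single coordinate, or one of the sums $t_r$ of a main block, computed in any maximal simplex of $\Sigma_b$ containing that block's support. (Boundaries between layers are control jumps.) The *speed of a block* is the sum of the speeds of the quantities belonging to it.

**Lemma 6.2.** Let $x$ be uniform in the cube. For $i\le n$ let $\dot x_i=\varepsilon_id_i$, where the $\varepsilon_i$ are independent random signs. Then the control blocks have total speed $O(m^{37/40})|d|_\infty$. The remaining blocks, other than $t$, have mean total speed $O(nm^{-\delta})|d|_\infty$.

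**Proof.** We may assume $|d|_\infty=1$. A single coordinate has speed at most 1. This settles the case $LB>m$, in which $m$ is bounded.

By lemma 5.1(a), each barycentric coordinate of a control block has speed $O(B^4)$. Each of the block's $B$ jumps therefore has speed $O(B^5)$. The total over all control blocks is $O(LB^6)=O(b^{37})$, which proves the first assertion. It also shows that $|\dot w|_1=O(b^{37})$.

Now consider a main block, and condition on the control coordinates. By lemma 2.3, the probability of any simplex $\sigma$ of $\Sigma_b$ is at most $\operatorname{vol}\sigma(w)$. This is at most $\Lambda=(\max_aLw_a)^b$ times its probability under equal weights. Averaging over the signs gives $E_\varepsilon|\nabla_xt_r\cdot\dot x|\le|\nabla_xt_r|$. By (2) and (3), the conditional mean speed of the block is at most

$$\Lambda b^{1-\alpha}+\big(b+\Lambda b^{3/2}\big)\,E_\varepsilon|\dot w|_1. \tag{4}$$

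Call the control coordinates *good* if, in every control block,

$$\left|\bar x-\tfrac12\right|<\frac1{16Lb}\qquad\text{and}\qquad\sum_ix_i(1-x_i)>\frac B8.$$

The terms $x_i(1-x_i)$ lie in $[0,\frac14]$ and have mean $\frac16$. By Hoeffding's inequality, the two conditions fail in a given block with probabilities at most $2e^{-b^2}$ and $e^{-B/18}$. So the control coordinates are good except with probability at most $3Le^{-b^2}$.

Near a good point, lemma 5.1(b) gives $\tau_a=a/L-8(\bar x-\frac12)$, where $\bar x$ refers to block $a$. Thus $|\tau_a-a/L|<1/(2Lb)$. The $\tau_a$ are increasing, $Lw_a\le1+1/b$, and $\Lambda\le e$. Also $E_\varepsilon|\dot\tau_a|\le8/\sqrt B$, so

$$E_\varepsilon|\dot w|_1\le16L/\sqrt B\le2/b^2.$$

Hence (4) is $O(b^{1-\alpha})$ at good points. At other points $\Lambda\le L^b$, and their contribution to the mean is at most $3Le^{-b^2}L^b\,O(b^{39})=O(1)$.

There are at most $n/b$ main blocks and fewer than $b$ single coordinates besides $t$. Their mean total speed is $O(nb^{-\alpha})$. This is $O(nm^{-\delta})$, since $b>m^{1/40}/M$. ∎

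**Proof of theorem 1.1.** Take $m=n$ and $J=[n]$. Extend $T_J$ to a triangulation $T$ of $R^n$ by reflection in the hyperplanes $x_i\in Z$. Folding back onto the unit cube carries a uniform point of $[0,2]^n$ to a uniform point of the cube. It carries $d$ to $(\varepsilon_id_i)_i$, with random signs independent of each other and of that point. By lemma 2.1, inequality (1) and lemma 6.2,

$$N(T,d)\le n\cdot O\big(n^{37/40}+n^{1-\delta}\big)|d|_\infty=O(n^{2-\delta})|d|_\infty.$$

Now take $d=(1,\dots,1)$. Khintchine's inequality $E_\varepsilon|g\cdot\varepsilon|\ge|g|/\sqrt3$ and the first formula of lemma 2.1 yield

$$E\sum_v|\nabla\lambda_v|=O(n^{1-\delta}). \tag{5}$$

The second formula of that lemma gives $N(T)=O(n^{3/2-\delta})$. ∎

Estimate (5) has two geometric readings. First, the $n$-cube has a triangulation without new vertices whose facets have total area $O(n^{2-\delta})$.

Second, $\sum_v|\nabla\lambda_v|$ is the reciprocal of the inradius. So, apart from a proportion $\eta$ of the volume, the simplices of $T$ have a ratio of inradius to diameter that is $\Omega(\eta n^{-3/2+\delta})$. For Coxeter triangulations this ratio is of order $n^{-3/2}$ [1]. Our estimate concerns typical simplices and says nothing about the worst one.

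## 7. Banded Functions.

Lemma 6.1 of [11] shows that interpolation on the standard triangulation commutes with splitting a separable function into its terms. Our lemma 6.1 plays the same part for overlapping groups of variables.

**Proof of theorem 1.2.** For $J$ containing $t$, let $\tilde T_J$ be obtained from $T_J$ by reflection in all coordinates other than $t$. The required triangulation is $\tilde T=\tilde T_{[n+1]}$.

Let $X_J$ be the mean number of facets of $\tilde T_J$ crossed by the projection of the segment. The coordinate $t$ has speed 1. Folding as before, and using lemma 2.1 and (1), we obtain

$$X_J\le|J|\,\big(1+\text{mean total speed of the blocks of } J \text{ other than } t\big). \tag{6}$$

If $m=n$, take $J=[n+1]$. Lemma 6.2 then bounds the mean number of all facets crossed, as required.

For general $m$, group the main blocks and the single coordinates other than $t$ into consecutive runs. Each run is to have at most $2m$ coordinates, and each but the last at least $m$. Let $J_i$ consist of the control blocks, $t$, and runs $i$ and $i+1$, a missing run being empty. Then:

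- at most $n/m+1$ of these sets are needed, each of size at most $5m+1$;
- each run belongs to at most two of them;
- any $m$ consecutive variables lie in one of them.

Each component of $tf+(1-t)f^0$ is therefore a sum of terms, each depending only on the variables of one $J_i$. By lemma 6.1, the interpolant of such a term on $\tilde T$ is its interpolant on $\tilde T_{J_i}$ composed with the projection.

Hence $\ell$ is affine near any point whose projections are all interior to maximal simplices of the $\tilde T_{J_i}$. A facet of $\tilde T$ through such a point is modular. Almost surely, then, each crossing of a nonmodular facet projects to a crossing in some $\tilde T_{J_i}$. By (6) and lemma 6.2, the mean number of nonmodular facets crossed is at most

$$\sum_iX_{J_i}\le(5m+1)\Big[\Big(\frac nm+1\Big)\Big(1+O(m^{37/40})|d|_\infty\Big)+O(nm^{-\delta})|d|_\infty\Big].$$

The right side is $O\big(n+nm^{1-\delta}|d|_\infty\big)$. ∎
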